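# The Congestion Cost of Linear GPU Pricing: Tight Bounds under Linear Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much revenue linear GPU pricing can lose through congestion alone. We use the finite-capacity model of Yu, Zhang, Zheng and Kandasamy, with independent arrivals and known regular distributions. We assume *linear values*: a customer's value per GPU-hour is independent of her job's size and duration. Their lower bounds for linear pricing do not apply to this case.

Let the capacity be $B$, let jobs have any size up to $B$, and let durations be at most $L$. We prove that the worst-case ratio of the optimal revenue to the best adaptive linear revenue is $\Theta(\sqrt B)$ for i.i.d. sales and $\Theta(\min\{L,\sqrt L+(BL)^{1/3}\})$ for rentals. The rental ratio becomes $\Theta(\sqrt L)$ if the rate may depend on size, and $\Theta(\min\{L,\sqrt B\})$ if it may depend on duration. Arbitrary tariffs in total GPU-time, which include two-part tariffs, lose $\min\{B,\sqrt L\}$ up to factors polylogarithmic in $L$. Under stationary demand with horizon at least $L$, they lose $\Theta(\sqrt{\min\{B,L\}})$. We also give the corresponding bounds for every cap on job size.

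## 1 Introduction

Cloud vendors usually charge $kn\lambda$ for $n$ GPUs held for $\lambda$ hours, and adjust the rate $k$ as demand changes. Yu, Zhang, Zheng and Kandasamy [1] compare this practice with unrestricted posted menus. They show that it can lose a factor $\Omega(\log B)$ in sales, and a factor $\Omega(\overline N)$ in rentals with jobs of size at most $\overline N$. They note that two-part and piecewise-linear tariffs fall outside these bounds.

*Limits of linear pricing.* Capacity never binds in those examples. The whole loss comes from values that are far from proportional to usage. This suggests that linear prices are safe when values are linear. Indeed, they are then optimal if capacity never binds, and the ex-ante sales menu of [1, Appendix D.4.4] is itself linear.

**This work.** We show that linear prices can lose a polynomial factor under linear values, and we find the order of that factor. A price both collects revenue and decides who is admitted. When values are linear, a common rate attracts every kind of job with the same probability. The vendor can then control how many jobs enter, but not which ones. Two effects follow: *(i)* tiny jobs block wide ones, and *(ii)* during a burst of demand, short jobs take the places of long ones.

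*Our contributions.* We measure each effect and their combination. We then ask which features of a job the rate must depend on to remove them. Our lower bounds allow prices to react to the entire history. Our upper bounds use prices that ignore the history.

### 1.1 Summary of our results and methods

Let sizes be at most $\overline N\le B$ and durations at most $L$. Define

$$b=B-\overline N+1,\qquad a=\frac Bb,\qquad r=1+\frac{\overline N L}{B}.$$

Here $b$ is the smallest occupancy that can block a job. We have $a<2$ when $\overline N\le B/2$, and $a=B$ when $\overline N=B$. The parameter $a$ governs effect (i), and $r$ governs effect (ii). All results assume linear values with regular rate distributions.

**GPU sales (§2).** With i.i.d. customers, linear pricing loses a factor $\Theta(\sqrt a)$ in the worst case (Thm. 1).

**GPU rentals (§3).** Linear pricing loses $\Theta(\min\{L,\sqrt r+(ar)^{1/3}\})$ (Thm. 2). The cube root comes from tiny short jobs blocking wide long ones, and it can exceed either effect alone.

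Size-dependent rates lose $\Theta(\sqrt r)$, and duration-dependent rates lose $\Theta(\min\{L,\sqrt a\})$ (Thm. 3). Tariffs in total GPU-time can still lose a polynomial factor, even under stationary demand (Thm. 4). This supplies a lower bound for the two-part rental tariffs mentioned in [1]. Table 1 in Appendix A collects the results.

*Methods.* The hard instances are built from jobs that the tariff cannot tell apart. For the upper bounds, we average the convex-program solution of [1] over such jobs and bound the resulting congestion. The cube-root bound needs a further argument, in which a blocked slot certifies revenue that has already been earned.

**Related work.** The closest result is due to Kash, Key and Suksompong [2]. They consider one server with linear values and stationary demand, in steady state. There, one rate earns half as much as duration-dependent rates. Theorem 2 shows that no constant guarantee survives unrestricted job sizes, or time-varying demand even on one server. Elmachtoub and Shi [3] show that one static price *per job* can be arbitrarily bad in a multi-class loss system. Our bounds are incomparable with the rental lower bound of [1], which uses nonlinear values.

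It is classical that admitting every job that fits can be suboptimal [4]. An example in which a tiny item blocks a full-size one also appears in unit-density knapsack problems. There, Ma, Simchi-Levi and Zhao [5] obtain constant guarantees by thresholding on size. Constant guarantees are also known for reusable knapsacks with stationary Poisson demand [6]. Both results screen jobs by type, which a linear price cannot do in our setting.

We borrow the split at size $B/2$ from [7, 8], and the "fits or is half full" argument from knapsack analyses such as [5, 8]. The convex program and the throttling argument of Lemma 5 come from [1].

## 2 GPU Sales

**Model.** A vendor has $B$ GPUs and meets $m$ i.i.d. customers. Each wants $N\in[\overline N]$ GPUs and has value $XN$, where the *rate* $X\ge0$ is independent of $N$. As in [1], the law of $X$ is known, continuous and Myerson-regular, with finite mean and positive density on an interval.

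The vendor posts a menu $p(\cdot)$ before seeing the customer. A sale occurs if $XN\ge p(N)$ and $N$ GPUs remain. An adaptive linear policy posts $p(n)=kn$, with $k\in[0,\infty]$ chosen from the history.

**Theorem 1** (Linear pricing in sales)**.** *Assume linear values.*

1. *In every instance, some fixed slope earns at least a $1/(48\sqrt a)$ fraction of the optimal adaptive revenue.*
2. *If $\overline N\ge4b$, there is an instance with $X\sim\mathrm{Unif}[1,2]$ in which every adaptive linear policy earns at most $36/\lfloor\sqrt{\overline N/b}\rfloor$ times the revenue of a flat fee.*

Since $\overline N/b\ge a-1$, the worst-case loss is $\Theta(\sqrt a)$. The proof is in Appendix D.

*Proof outline and intuition.* Take $\overline N=B$ and $m\approx\sqrt B$. Each customer wants all $B$ GPUs with probability $1/m$, and one GPU otherwise. A flat fee of $B$ earns $\Omega(B)$. Under linear prices the first buyer is almost always tiny, and she excludes every wide buyer. The revenue is therefore $O(B/m+m)$.

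Conversely, if narrow jobs carry a $1/\sqrt B$ share of demand, serving them is enough. If they carry less, throttling by a factor $O(\sqrt B)$ keeps them out of the way.

## 3 GPU rentals

**Model and objective.** In each slot $t\in[T]$, one customer arrives, independently of the others. She has size $N_t\in[\overline N]$, duration $\Lambda_t\in[L]$ and value $X_tN_t\Lambda_t$. The rate $X_t$ is independent of $(N_t,\Lambda_t)$ and satisfies the conditions of §2. All distributions are known and may vary with $t$.

Before seeing her type, the vendor posts a menu $p_t(n,\lambda)\in[0,\infty]$, which may depend on the history and on private randomness. A willing customer is served if her job fits. She pays the posted price and holds her GPUs in slots $t,\dots,t+\Lambda_t-1$. The system starts empty. As in [1], $\mathrm{OPT}$ is the supremum of expected revenue over these policies.

For a statistic $\sigma(n,\lambda)$, a *$\sigma$-policy* is one whose menus have the form

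$$p_t(n,\lambda)=n\lambda\cdot k_t(\sigma(n,\lambda)).$$

The function $k_t$ is arbitrary and may depend on the history. We study four choices:

- **lin:** $\sigma$ is constant. This is linear pricing, including spot pricing.
- **size:** $\sigma=n$. Each instance size has its own hourly price.
- **dur:** $\sigma=\lambda$. This includes commitment discounts and time-of-use prices.
- **vol:** $\sigma=n\lambda$. This includes two-part tariffs $f+kn\lambda$ and all piecewise-linear tariffs in GPU-time.

Let $\mathrm{OPT}_\sigma$ be the supremum revenue of $\sigma$-policies. Let $\Gamma_\sigma$ be the supremum of $\mathrm{OPT}/\mathrm{OPT}_\sigma$ over all horizons and all instances with parameters $(B,\overline N,L)$. Let $\Gamma^\circ_\sigma$ be the same supremum over stationary instances with $T\ge L$. All hidden constants are absolute, and logarithms are to base 2.

### 3.1 Limits of linear pricing

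**Theorem 2** (Linear pricing in rentals)**.** *Under linear values, for all $\overline N\le B$ and $L$,*

$$\Gamma_{\rm lin}=\Theta\big(\min\{L,\ \sqrt r+(ar)^{1/3}\}\big),\qquad \Gamma^\circ_{\rm lin}=\Theta\big(\min\{L,\sqrt a\}\big).$$

For $\overline N=B$, the order of $\Gamma_{\rm lin}$ has three regimes. It is $L$ when $L\le\sqrt B$, it is $(BL)^{1/3}$ when $\sqrt B\le L\le B^2$, and it is $\sqrt L$ when $L\ge B^2$. In the small-job regime $\overline N=\epsilon B\le B/2$, it is $1+\sqrt{\epsilon L}$.

*Proof outline and intuition.* Consider a burst of $M$ slots. Each slot brings a job of shape $(B,L)$ with probability $1/M$, and a job of shape $(1,M)$ otherwise. The optimum is $\Omega(BL)$, while linear prices earn $O(BL/M+M^2)$. Balancing these terms gives the cube root.

For the upper bound, we work in windows of $L$ slots and use one of three policies. If one slot carries much of the window's value, we open only that slot. If narrow jobs carry enough value, we open without throttling. Otherwise narrow jobs are rare, and throttling leaves room for the wide ones.

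### 3.2 Rates that depend on size or duration

**Theorem 3** (Size and duration)**.** *Under linear values, for all $\overline N\le B$ and $L$,*

$$\Gamma_{\rm size}=\Theta(\sqrt r),\qquad \Gamma^\circ_{\rm size}=\Theta(1),\qquad \Gamma_{\rm dur},\ \Gamma^\circ_{\rm dur}=\Theta\big(\min\{L,\sqrt a\}\big).$$

*For $\sigma=(\lambda,\mathbf 1\{n>B/2\})$, we have $\Gamma_\sigma\le16$.*

Thus each coordinate of the menu removes one of the two effects. Duration together with one bit of size removes both, up to a constant factor.

### 3.3 Two-part tariffs and other GPU-time tariffs

**Theorem 4** (GPU-time tariffs)**.** *Under linear values, for all $\overline N\le B$ and $L$, we have $\Gamma^\circ_{\rm vol}=\Theta(\sqrt{\min\{L,a\}})$ and*

$$\Omega\!\left(\frac{\min\{\overline N,\sqrt r\}}{\log^3(2L)}\right)\le\Gamma_{\rm vol}\le O\big(\min\{\overline N\log(2L),\ \sqrt r\}\big).$$

*Proof outline and intuition.* These tariffs cannot separate a thin long job from a wide short job of the same volume. The general lower bound needs care. Once wide jobs stop fitting, capacity itself screens in favor of thin jobs. We prevent this by using sizes at every dyadic scale, so that any leftover capacity is used up in a few purchases.

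Appendices B–D prove Theorems 2–4.

## 4 Conclusion

Linear values do not make linear prices safe. Congestion alone can cost a polynomial factor, and we determined its order for linear, size-dependent and duration-dependent rates. The logarithmic gap for $\Gamma_{\rm vol}$ remains open. So does the loss of power-law tariffs $cn^\alpha\lambda^\beta$ with freely chosen exponents.

*Limitations.* The bounds are worst-case, and the constants are not optimized. As in [1], one customer arrives per slot, so $L$ also counts the arrivals during the longest job. The vendor screens only through prices: refusing selected shapes amounts to posting a nonlinear menu.

## References

[1] Y. Yu, H. Zhang, Z. Zheng, and K. Kandasamy. Approximation algorithms for GPU pricing under finite capacity. *NeurIPS*, 2026.

[2] I. A. Kash, P. Key, and W. Suksompong. Simple pricing schemes for the cloud. arXiv:1705.08563.

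[3] A. N. Elmachtoub and J. Shi. The power of static pricing for reusable resources. arXiv:2302.11723.

[4] K. W. Ross and D. H. K. Tsang. The stochastic knapsack problem. *IEEE Transactions on Communications*, 37(7), 1989.

[5] W. Ma, D. Simchi-Levi, and J. Zhao. The competitive ratio of threshold policies for online unit-density knapsack problems. arXiv:1907.08735.

[6] M. R. Aminian, R. Niazadeh, and P. Nuti. Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation. arXiv:2603.21532.

[7] M. Feldman, O. Svensson, and R. Zenklusen. Online contention resolution schemes. *SODA*, 2016.

[8] P. Dütting, M. Feldman, T. Kesselheim, and B. Lucier. Prophet inequalities made easy: Stochastic optimization by pricing nonstochastic inputs. *SIAM Journal on Computing*, 49(3), 2020.

# Appendix

## A Summary of our results

Table 1: Worst-case loss in rentals under linear values. Entries are tight up to constants, except the starred one, which is tight up to factors polylogarithmic in $L$.

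| Rate depends on | General demand | Stationary demand, $T\ge L$ |
|---|---|---|
| Nothing | $\min\{L,\sqrt r+(ar)^{1/3}\}$ | $\min\{L,\sqrt a\}$ |
| Size | $\sqrt r$ | $1$ |
| Duration | $\min\{L,\sqrt a\}$ | $\min\{L,\sqrt a\}$ |
| GPU-time | $\min\{\overline N,\sqrt r\}$ (∗) | $\sqrt{\min\{L,a\}}$ |
| Duration and $\mathbf 1\{n>B/2\}$ | $1$ | $1$ |

## B Proofs of the lower bounds

In this appendix $X_t\sim\mathrm{Unif}[1,2]$. A job of shape $(n,\lambda)$ always buys at price $n\lambda$ and never pays more than $2n\lambda$.

In each instance, all shapes have the same value of $\sigma$. A $\sigma$-policy therefore quotes a single rate per slot. The event that the customer is willing to buy depends only on the history and $X_t$, so it is independent of her shape. We use $\Gamma_\sigma,\Gamma_\sigma^\circ\ge1$ whenever a claimed bound is at most a constant.

### B.1 Tiny jobs block wide jobs

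**Lemma 1.** *Let $n_0\le n_1$ and $n_1+2n_0>B$. Suppose each customer has shape $(n_1,\lambda_1)$ with probability $\rho\in(0,1)$, and shape $(n_0,\lambda_0)$ otherwise. Suppose $\sigma$ agrees on the two shapes, and write $u_i=n_i\lambda_i$. Then*

$$\mathrm{OPT}\ge\frac{u_1T}{1/\rho+\min\{\lambda_1,T\}},\qquad \mathrm{OPT}_\sigma\le\frac{4\rho}{1-\rho}\Big\lceil\frac T{\lambda_0}\Big\rceil u_1+2(1-\rho)Tu_0.$$

*Proof.* For the first bound, sell only shape 1, at price $u_1$. Let $Z$ be the expected number of sales, and let $E$ be the expected number of arrivals that find the system empty. Then $Z\ge\rho E$. Each sale is seen by at most $\min\{\lambda_1,T\}$ later arrivals, so $T-E\le\min\{\lambda_1,T\}Z$. Combining these inequalities gives the bound.

Now fix a $\sigma$-policy. Call a slot *good* if shape 1 would fit and the customer is willing to buy. This event is independent of her shape. Either shape is served in a good slot, and shape 1 is served only in good slots.

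Divide the horizon into $\lceil T/\lambda_0\rceil$ intervals of length at most $\lambda_0$. After two shape-0 jobs are served in an interval, shape 1 cannot fit until the interval ends. So each interval has at most two good slots with a shape-0 customer. If $G$ is the expected number of good slots, then $(1-\rho)G\le2\lceil T/\lambda_0\rceil$.

Shape 1 yields revenue at most $2u_1\rho G$, and shape 0 yields at most $2u_0(1-\rho)T$. □

**Lemma 2.** *If $a\ge2$, then*

- *(a) $\Gamma^\circ_{\rm dur}=\Omega(\min\{L,\sqrt a\})$;*
- *(b) $\Gamma_{\rm lin}=\Omega(\min\{L,(ar)^{1/3}\})$;*
- *(c) $\Gamma^\circ_{\rm vol}=\Omega(\sqrt{\min\{L,a\}})$.*

*Proof.* We have $\overline N/b\ge a-1\ge\max\{1,a/2\}$ and $r\le2L$. In each case below, $M$ has the order of the claimed bound, so we may assume $M\ge2$. We apply Lemma 1.

(a) Let $M=\lfloor\min\{L,\sqrt{\overline N/b}\}\rfloor$. Take shapes $(n_1,\lambda_1)=(\overline N,M)$ and $(n_0,\lambda_0)=(b,M)$, with $\rho=1/M$ and any $T\ge M$. Then $\mathrm{OPT}\ge\overline NT/2$, while

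$$\mathrm{OPT}_{\rm dur}\le\frac{16\overline NT}M+2TbM\le\frac{18\overline NT}M.$$

The ratio is at least $M/36$.

(b) Let $M=\lfloor\min\{L,(\overline NL/b)^{1/3}\}\rfloor$. Take shapes $(n_1,\lambda_1)=(\overline N,L)$ and $(n_0,\lambda_0)=(b,M)$, with $\rho=1/M$ and $T=M$. Then $\mathrm{OPT}\ge\overline NL/2$, while

$$\mathrm{OPT}_{\rm lin}\le\frac{8\overline NL}M+2bM^2\le\frac{10\overline NL}M.$$

The ratio is at least $M/20$.

(c) Set

$$n_0=\max\{b,\lceil\overline N/L\rceil\},\qquad\lambda_0=\lfloor\overline N/n_0\rfloor,\qquad n_1=n_0\lambda_0,\qquad\lambda_1=1.$$

Both shapes have volume $n_1$. Since $\overline N-n_0<n_1\le\overline N$, we have $n_1+2n_0>\overline N+b>B$. Since $\overline N/\lceil\overline N/L\rceil\ge\min\{\overline N,L/2\}$, we have $\frac14\min\{L,\overline N/b\}\le\lambda_0\le L$.

Take $M=\lfloor\sqrt{\lambda_0}\rfloor$, $\rho=1-1/M$ and any $T\ge L$. Then $\mathrm{OPT}\ge n_1T/3$, while

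$$\mathrm{OPT}_{\rm vol}\le\frac{8MTn_1}{\lambda_0}+\frac{2Tn_1}M\le\frac{10Tn_1}M.$$

The ratio is at least $M/30$. □

### B.2 Short jobs displace long jobs

**Lemma 3.** $\Gamma_{\rm size}=\Omega(\sqrt r)$.

*Proof.* Let $q=\lfloor B/\overline N\rfloor$ and $M=\lfloor\sqrt{L/q}\rfloor$. If $M<2$, then $r<5$ and there is nothing to prove. Otherwise $M\ge\sqrt{r-1}/2$. Set $T=qM\le L/M$.

Every job has size $\overline N$. Its duration is $L$ with probability $1/M$, and $T$ otherwise. No job leaves during the horizon, so at most $q$ jobs are served.

Under a size-policy, whether a job is served is independent of its duration. Hence

$$\mathrm{OPT}_{\rm size}\le2q\overline N(L/M+T)\le4q\overline NL/M.$$

Now sell only long jobs, at price $\overline NL$. Divide the horizon into $q$ intervals of length $M$. Each contains a long arrival with probability at least $1-1/e$. The number of sales is at least the number of intervals that contain one. Thus $\mathrm{OPT}\ge q\overline NL/2$, and the ratio is at least $M/8$. □

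### B.3 Equal volumes at many scales

**Lemma 4.** $\Gamma_{\rm vol}=\Omega\big(\min\{\overline N,\sqrt r\}/\log^3(2L)\big)$.

*Proof.* Let $z=\min\{\overline N,\sqrt{(r-1)/2}\}$. We may assume $z\ge2$. Set

$$I=\lfloor\log z\rfloor,\qquad n_0=\lfloor\overline N/2^I\rfloor,\qquad q=\lfloor B/n_0\rfloor,\qquad T=q.$$

Then $2^I\le q\le2^{I+1}B/\overline N$, and so $2^Iq\le2z^2B/\overline N\le L$.

Draw the shape uniformly from $(2^in_0,\,2^{I-i}q)$, for $i=0,\dots,I$. All shapes have volume $u=2^In_0q$, and no job leaves during the horizon. If we sell only shape $0$, at price $u$, every buyer fits. Hence $\mathrm{OPT}\ge uq/(I+1)$.

Fix a vol-policy, and measure capacity in units of $n_0$. Call a served job *maximal* if it has the largest shape that fits when it arrives. Suppose some shape fits and the customer is willing. Then a maximal job is served with probability $1/(I+1)$. So the expected number of served jobs is at most $I+1$ times the expected number of maximal jobs.

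At most $q/2^I$ jobs have shape $I$. For $i<I$, a maximal job of shape $i$ finds fewer than $2^{i+1}$ free units and leaves fewer than $2^i$. This happens at most once for each $i$. Since $q\ge2^I$,

$$\mathrm{OPT}_{\rm vol}\le2u(I+1)\Big(\frac q{2^I}+I\Big)\le\frac{2u(I+1)^2q}{2^I}.$$

The ratio is at least $2^I/(2(I+1)^3)$, and $I+1\le\log(2L)$. □

**Remark 1** (Long horizons)**.** The instances of Lemmas 2(b), 3 and 4 are short bursts. Follow a burst by $L$ quiet slots with shape $(1,1)$ and rate $\mathrm{Unif}[\delta,2\delta]$, and repeat. Every period starts empty, and its quiet slots contribute at most $2\delta L$. As $\delta\to0$, the same ratios hold over arbitrarily long horizons, with every job finishing inside the horizon.

**Remark 2** (Simple benchmark menus)**.** The benchmark revenues above are attained by static menus that are nondecreasing and subadditive in each coordinate. In Lemmas 2(a), 2(b) and 3, use the flat fee equal to the desired shape's volume. In Lemma 2(c), use $p=n_1\lambda$. In Lemma 4, use $p=2^Iq\,n$. In each case the desired shape pays rate 1, and every other shape faces a rate of at least 2.

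## C Proofs of the upper bounds

### C.1 Pooling the convex program

A *request* is a triple $i=(t_i,n_i,\lambda_i)$ with arrival probability $w_i>0$. Its volume is $u_i=n_i\lambda_i$. It is *narrow* if $n_i\le B/2$, and *wide* otherwise. It is *active* at $s$ if $t_i\le s<t_i+\lambda_i$, and its *age* at $s$ is $s-t_i+1$.

For $y\in(0,1]$, let $Q_t(y)=\sup\{k:\Pr[X_t\ge k]\ge y\}$. Let $R_t(y)=yQ_t(y)$, with $R_t(0)=0$. We use two facts from [1, Lemmas 6 and 7]. The function $R_t$ is concave, and

$$\mathrm{OPT}\le\max\Big\{\sum_iw_iu_iR_{t_i}(x_i):\ x_i\in[0,1],\ \sum_{i\text{ active at }s}w_in_ix_i\le B\ \ \forall s\in[T]\Big\}.$$

Fix an optimizer $x$ and put $f^*_i=w_ix_i$. The constraint also holds for $s>T$, because a request active at such an $s$ is active at $T$.

A *class* $c$ consists of the requests with a given arrival slot $t$ and a given value of $\sigma$. Define

$$y_c=\frac{\sum_{i\in c}w_iu_ix_i}{\sum_{i\in c}w_iu_i},\qquad k_c=Q_t(y_c),\qquad f_i=w_iy_c\quad(i\in c).$$

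Discard classes with $y_c=0$, and write $k_i=k_c$ for $i\in c$. For a set $S$ of requests, let

$$\mathrm{vol}(S)=\sum_{i\in S}u_if_i,\qquad \mathrm{val}(S)=\sum_{i\in S}k_iu_if_i.$$

Let $\mathrm{cnt}_s(S)$ and $\mathrm{load}_s(S)$ be the sums of $f_i$ and of $n_if_i$, respectively, over the requests of $S$ active at $s$. Omitting $S$ means taking all requests. Pooling has three properties.

- **(P1)** $\mathrm{val}\ge\mathrm{OPT}$. This is Jensen's inequality within each class.
- **(P2)** Requests arriving in any $L$ consecutive slots have volume at most $2BL$. Pooling preserves each class's volume, and under $f^*$ these requests occupy at most $B$ GPUs in each of at most $2L$ slots.
- **(P3)** The $f_i$ of any one arrival slot sum to at most 1.

In a stationary instance with $T\ge L$, we may instead pool across slots, with one class per value of $\sigma$. We call this *stationary pooling*. Property (P1) still holds. The total volume is at most $B(T+L)$, so each arrival slot has volume at most $2B$. For a time-invariant set $S$, $\mathrm{load}_s(S)$ is at most the volume of $S$ per arrival slot.

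Call a class *$\theta$-heavy* if its narrow requests carry at least a $\theta$ fraction of its volume, and *$\theta$-light* otherwise. The rate is constant on a class, so value is shared in the same proportions as volume.

### C.2 Throttling

Let $S$ be a union of classes. To *open $S$ with probability $\gamma$*, toss an independent coin in each slot. With probability $\gamma$, post rate $k_c$ on each class of $S$ in that slot. All other prices are $+\infty$. This is a $\sigma$-policy that ignores the history.

**Lemma 5.** *Let $\beta\ge1$, and open $S$ with probability $\gamma=1/(2\beta)$.*

- *(i) If $\mathrm{load}_s(S)\le\beta B/2$ for all $s$, the revenue is at least $\mathrm{val}(\text{narrow part of }S)/(4\beta)$.*
- *(ii) Suppose that for each $s$ there is a partition $S=S'\cup S''$ with $\mathrm{cnt}_s(S')+\mathrm{load}_s(S'')/b\le\beta$. Then the revenue is at least $\mathrm{val}(S)/(4\beta)$.*

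*Proof.* Say that $i$ is *submitted* if it arrives and is willing to buy. For $i\in S$ this has probability $\gamma f_i$, and submissions in different slots are independent. The occupancy seen at $s$ is at most the total size of earlier submissions active at $s$.

In (i), Markov's inequality shows that this total is at most $B/2$ with probability at least $1-\gamma\beta=1/2$. Every narrow job then fits.

In (ii), a union bound and Markov's inequality show that, with probability at least $1/2$, no earlier submission from $S'$ is active and those from $S''$ occupy fewer than $b$ GPUs. Every job then fits.

Both events are independent of the submission at $s$. So each relevant request earns at least $\gamma k_iu_if_i/2$. □

**Lemma 6.** *The following bounds hold.*

- *(a) $\Gamma_\sigma\le4L$ for every $\sigma$.*
- *(b) If $\overline N\le B/2$, then $\Gamma_\sigma\le24\sqrt r$ for every $\sigma$.*
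- *(c) $\Gamma_{\rm size}\le48\sqrt r$ and $\Gamma^\circ_{\rm size}\le32$. For $\sigma=(\lambda,\mathbf 1\{n>B/2\})$, $\Gamma_\sigma\le16$.*
- *(d) $\Gamma_{\rm dur}\le48\sqrt a$ and $\Gamma^\circ_{\rm lin}\le48\sqrt a$.*

*Proof.* (a) By (P3), $\mathrm{cnt}_s\le L$. Apply Lemma 5(ii) with $S''=\varnothing$.

(b) Fix $s$ and $J>0$. By (P3), active requests of age at most $J$ have load at most $\overline NJ$. Older active requests have $n_i\le u_i/J$, so by (P2) their load is at most $2BL/J$. Optimizing $J$ gives, for any $\sigma$ and any $\overline N$,

$$\mathrm{load}_s\le2\sqrt{2\overline NBL}\le3B\sqrt r.\tag{1}$$

When all requests are narrow, apply Lemma 5(i) with $\beta=6\sqrt r$.

(c) Here every class is entirely narrow or entirely wide. Suppose $\mathrm{load}_s\le KB$ for all $s$, with $K\ge1$. Lemma 5(i) applies to the narrow classes with $\beta=2K$. The wide classes have $\mathrm{cnt}_s\le2K$, so Lemma 5(ii) applies to them with the same $\beta$. The better of the two policies earns at least $\mathrm{OPT}/(16K)$.

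For size-policies, (1) gives $K=3\sqrt r$, and stationary pooling gives $K=2$. If $\sigma$ determines $\lambda$, the requests of a class are active in the same slots. In those slots the class has load $\mathrm{vol}(c)/\lambda$, both before and after pooling. So $K=1$ in that case.

(d) Let $\theta=1/\sqrt a$. Use ordinary pooling for dur and stationary pooling for lin. In both cases

$$\mathrm{load}_s\le2B,\qquad\mathrm{load}_s(\text{narrow parts of }\theta\text{-light classes})\le2\theta B.$$

For dur, this holds because the total load is at most $B$ and load is proportional to volume within each class. For lin, there is only one class, and load is bounded by volume per slot.

On the heavy classes, Lemma 5(i) with $\beta=4$ earns at least a $\theta/16$ fraction of their value. On the light classes, let $S'$ be the wide requests and $S''$ the narrow ones. Then

$$\mathrm{cnt}_s(S')+\mathrm{load}_s(S'')/b\le4+2\theta a\le6\sqrt a.$$

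Lemma 5(ii) earns at least a $1/(24\sqrt a)$ fraction of their value. One of the two groups has value at least $\mathrm{OPT}/2$. □

### C.3 The window argument

**Lemma 7.** $\Gamma_{\rm lin}\le224\big(\sqrt L+(aL)^{1/3}\big)$ *and* $\Gamma_{\rm vol}\le224\sqrt L$.

*Proof.* Let $K=\sqrt L+(aL)^{1/3}$ for lin, and $K=\sqrt L$ for vol. In both cases $K^2\ge L$.

Divide the horizon into consecutive windows of $L$ slots, the last possibly shorter. Keep the odd or the even windows, whichever carry more value, and close all other slots. Each kept window then starts with an empty system. By (P1), it suffices to earn $W/(112K)$ in each kept window of value $W>0$.

Put $\kappa=W/(4BL)$ and discard the classes with $k_c<\kappa$. By (P2), they have value at most $W/2$. Let $v_t$ be the value of the remaining classes in slot $t$. Below, heavy and light refer to the remaining classes, with $\theta=1/K$. At least one of three cases holds.

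*Case 1: some $v_t\ge W/K$.* Open the remaining classes in slot $t$ only. The system is empty, so the revenue is $v_t\ge W/K$.

*Case 2: all $v_t<W/K$, and the heavy classes have value at least $W/4$.* Open the heavy classes with probability 1, and let $R$ be the expected revenue. Let $h_t\le v_t$ be their value in slot $t$. Let $P_t$ be the probability that arrival $t$ finds more than $B/2$ GPUs occupied.

A narrow job fits whenever at most $B/2$ GPUs are occupied, so

$$R\ge\frac1K\sum_t(1-P_t)h_t.$$

Every occupied GPU-slot has been paid for at a rate of at least $\kappa$, so also

$$R\ge\frac{\kappa B}2\sum_tP_t=\frac W{8L}\sum_tP_t.$$

Therefore

$$\frac W4\le\sum_th_t\le KR+\frac WK\sum_tP_t\le\Big(K+\frac{8L}K\Big)R\le9KR,$$

and $R\ge W/(36K)$.

*Case 3: the light classes have value at least $W/4$.* Let $S$ be their union. We verify the condition of Lemma 5(ii) with $\beta=7K$, which gives revenue at least $W/(112K)$. Fix $s$ and divide the active requests of $S$ into three groups.

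Requests of age at most $K$ have count at most $K$, by (P3). Put them in $S'$.

Wide requests of age greater than $K$ have volume $u_i>BK/2$. By (P2), their count is at most $4L/K\le4K$. Put them in $S'$ too.

The third group consists of narrow requests of age greater than $K$.

- For lin, put them in $S''$. The classes are light, so these requests have total volume at most $2BL/K$. Their durations exceed $K$, so their load is at most $2BL/K^2$. Dividing by $b$ gives $2aL/K^2\le2K$, because $K^3\ge aL$.
- For vol, put them in $S'$. All requests in a class have the same volume. So the narrow requests of a light class $c$ carry less than a $1/K$ fraction of $\sum_{i\in c}f_i$. By (P3), their count is at most $L/K\le K$.

In both cases the three contributions sum to at most $7K$. □

### C.4 GPU-time tariffs with few sizes

**Lemma 8.** $\Gamma_{\rm vol}\le16\overline N\log(2L)$.

*Proof.* Volumes are equal within a class, so pooling preserves $\sum_{i\in c}f_i$. Fix $s$, and write $j_i=s-t_i+1$. An active request has size at most $\min\{\overline N,u_i/j_i\}$, and this quantity is constant on its class. Hence

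$$\mathrm{load}_s\le\sum_{i:\,1\le j_i\le L}f_i^*\min\{\overline N,u_i/j_i\}.$$

Requests active at $s$ contribute at most $\overline NB$, since their $f_i^*$ sum to at most $B$. Any other request in the sum has ended before $s$, and satisfies

$$\frac{u_i}{j_i}\le\sum_{s':\ i\text{ active at }s'}\frac{n_i}{s-s'+1}.$$

By the capacity constraints, these requests contribute at most $B\sum_{d=1}^L1/d\le B\log(2L)$. Thus $\mathrm{load}_s\le B(\overline N+\log(2L))$.

Active requests also satisfy $u_i/j_i\ge1$. The same calculation, with $1$ in place of $\overline N$, gives $\mathrm{cnt}_s\le B(1+\log(2L))$.

Take $\beta=4\overline N\log(2L)$. If $\overline N\le B/2$, apply Lemma 5(i). Otherwise $B<2\overline N$, and Lemma 5(ii) applies with $S''=\varnothing$. □

## D Proofs of the theorems

Every linear policy is a $\sigma$-policy, so $\Gamma_\sigma\le\Gamma_{\rm lin}$ and $\Gamma^\circ_\sigma\le\Gamma^\circ_{\rm lin}$. Also $\Gamma^\circ_\sigma\le\Gamma_\sigma$. If $\overline N>B/2$, then $L/2\le r\le2L$. If $a<2$, the bounds in Lemma 2(a) and 2(c) are trivial.

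*Proof of Theorem 1.* A sales instance is a stationary rental instance with $T=L=m$ and all durations equal to $m$, after multiplying values and prices by $m$.

For part 1, Lemma 6(d) gives a policy that posts one rate $Q(y)$ with some probability $\gamma$ in each slot. Instead, always post $Q(\gamma y)\ge Q(y)$. Each customer is still willing with probability $\gamma y$, independently of her size and of the history. The served jobs have the same law and pay at least as much.

For part 2, use the instance of Lemma 2(a) with $T=L=M=\lfloor\sqrt{\overline N/b}\rfloor$, together with the flat fee of Remark 2. □

*Proof of Theorem 2.* The upper bound on $\Gamma_{\rm lin}$ follows from Lemma 6(a), together with Lemma 6(b) when $\overline N\le B/2$ and Lemma 7 otherwise.

For the lower bound, note that

$$\min\{L,\sqrt r+(ar)^{1/3}\}\le\sqrt r+\min\{L,(ar)^{1/3}\}.$$

Lemma 3 matches the first term. Lemma 2(b) matches the second when $a\ge2$. When $a<2$, the second term is at most $2\sqrt r$.

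The bounds on $\Gamma^\circ_{\rm lin}$ follow from Lemmas 2(a), 6(a) and 6(d). □

*Proof of Theorem 3.* The bounds for size-policies follow from Lemmas 3 and 6(c). Those for duration-policies follow from Lemmas 2(a), 6(a) and 6(d). The last claim is part of Lemma 6(c). □

*Proof of Theorem 4.* Lemmas 6(b) and 7 give $\Gamma_{\rm vol}=O(\sqrt r)$. Lemma 8 gives the other upper bound, and Lemma 4 gives the lower bound.

In the stationary case, $\Gamma^\circ_{\rm vol}\le\Gamma^\circ_{\rm lin}=O(\sqrt a)$ and $\Gamma^\circ_{\rm vol}\le\Gamma_{\rm vol}=O(\sqrt L)$. Lemma 2(c) matches the smaller of the two. □
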